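\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\bphi}{\bar\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The Optimal Cost of Preserving Diversity in Self-Consuming Generative Models with Co-Evolving Preferences}
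\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a generative model is retrained on samples curated by its users, and the users' preferences drift toward what the model produces, the loop can lock in on a single output. Reference data prevents this, but existing designs spend a constant fraction of every training set on it. We determine how much is needed. With $N$ training samples per round, the least long-run number of reference samples per round that enforces a feasible constraint on the model's mean features is $0$, $\Theta(\sqrt N)$ or $\Theta(N)$. A geometric criterion decides which, for every compact instance space and all parameters of the loop. Every feasible positive floor on feature variance, including the largest, costs $\Theta(\sqrt N)$. For keeping $n$ classes represented we obtain the leading constant: the cost is $(1+o(1))\sqrt{(1-1/K)\,\tau N\ln n}$ as $N\to\infty$ and then $n\to\infty$, where users choose among $K$ candidates with sharpness $\tau$. Both preference drift and feedback are necessary for this saving. The same task costs $\Theta(N)$ under a generic fixed preference or with a fixed mixing weight, and $\Omega(N/\ln N)$ under any schedule chosen in advance.
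\end{abstract}

\section{Introduction}

A generative model that is retrained on its own outputs tends to lose diversity \cite{alemohammad,shumailov}. Human curation adds a further pressure, since users keep the samples they like and the model then concentrates on the maximizers of their reward \cite{ferbach}. The usual remedy is to mix reference data into each training set \cite{bertrand,ferbach,zhao}. Reference data is expensive, so one wants to know how little of it is enough.

Wei, Xie, Zhu and Zhang \cite{wei} posed this question in a model where preferences \textbf{co-evolve} with the generator. They proved local lock-in without reference data, and uniqueness of the equilibrium when reference data is plentiful. They then asked for the cheapest injection that keeps prescribed attributes represented, and solved a linear relaxation of that problem. Their design uses a fixed mixing weight, so its cost is proportional to the training set size $N$. We know of no earlier lower bound for the problem.

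This paper determines the order of the optimal cost over all injection policies, with sampling noise included. The answer depends on the \emph{balanced} distributions, which leave a fully adapted user indifferent among the instances in their support. If the platform holds the model at a balanced distribution, users adapt to it and curation stops pushing the model away. What remains to be paid for is sampling noise, of order $\sqrt N$ samples per round. Most of the work lies in the converse statements. The loop amplifies this noise, so no policy can avoid paying for it. Away from balanced distributions every policy pays a linear cost, and a policy that does not observe the loop pays a nearly linear cost.

\begin{table}[ht]
\centering\small
\caption{Guarantees against collapse in curated self-consuming loops.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}llXl@{}}
\toprule
\textbf{Work} & \textbf{Preference} & \textbf{Means of protection} & \textbf{Optimal cost}\\
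\midrule
Ferbach et al.\ \cite{ferbach} & Fixed & Constant reference fraction & Not studied\\
Zhao et al.\ \cite{zhao} & Fixed, heterogeneous & Constant reference fraction & Not studied\\
Falahati et al.\ \cite{falahati} & Several, fixed & Competing rewards & Not studied\\
Wei et al.\ \cite{wei} & Co-evolving & Designed constant fraction & Upper bound $O(N)$\\
\midrule
\textbf{This work} & Co-evolving & Any injection policy & $0$, $\Theta(\sqrt N)$ or $\Theta(N)$\\
\bottomrule
\end{tabularx}
\end{table}

Tbl.~\ref{tab:comparison} lists the closest results, and Appx.~\ref{app:related} credits related work and the ideas we borrow. We make four contributions.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We classify all preservation constraints by their optimal cost, with no smallness condition on the parameters (Sec.~\ref{sec:adaptive}).
\item We attain the optimal order by a quota rule that knows neither the preference vector nor the parameters of the users (Alg.~\ref{alg:quota}).
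\item We prove that fixed mixing and all other non-adaptive schedules are polynomially more expensive, for finite instance spaces with isolated equilibria (Sec.~\ref{sec:scheduled}).
\item We find the asymptotically exact constant for class features, and show that no feature geometry of the same dimension is worse by more than a factor $2+o(1)$ (Sec.~\ref{sec:constants}).
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{wei} with finite training sets. The instance space $\X$ is a compact metric space, possibly finite. The feature map $\varphi:\X\to\R^d$ is continuous, with $\|\varphi(x)\|=1$. Write $\bphi(p)=\E_p\varphi$, and let $\mathcal M=\conv\varphi(\X)$ be the set of possible mean features.

\textbf{Curation.} A preference $w$ in the unit ball $\mathcal W$ gives the reward $r_w(x)=\ip{w}{\varphi(x)}$. A user picks one of $K\ge2$ independent draws from the model $p$, with probability proportional to $e^{\tau r_w}$, where $\tau>0$. The chosen sample has law $pH_{p,w}$, with
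\[
H_{p,w}(x)=\E_{X_2,\dots,X_K\sim p}\left[\frac{Ke^{\tau r_w(x)}}{e^{\tau r_w(x)}+\sum_{j=2}^Ke^{\tau r_w(X_j)}}\right].
\]
We include the limit $K=\infty$, where $H_{p,w}=e^{\tau r_w}/\E_pe^{\tau r_w}$. Put $\tau_K=(1-1/K)\tau$.

\textbf{Retraining and preference drift.} Fix any initial state $(p_0,w_0)$. In round $t$, users produce an ordered batch of $N$ independent samples from $q_t=p_tH_{p_t,w_t}$, with empirical distribution $\hat q_t$. The platform keeps the first $N-R_t$ of them and adds $R_t$ reference samples, at instances of its choice. The new model $p_{t+1}$ is the empirical distribution of this training set. Preferences then adapt at rate $\beta\in(0,1]$:
\begin{equation}\label{eq:pref}
w_{t+1}=(1-\beta)w_t+\beta m_{t+1},\qquad m_t:=\bphi(p_t).
\end{equation}
The projection onto $\mathcal W$ in \cite{wei} is never active and is omitted.

\textbf{Policies.} A \emph{policy} chooses $R_t$ and the reference samples using the history, the current batch and private randomness. It may know $w_t$ and all parameters. A \emph{schedule} is a policy whose choices are all fixed in advance. The designs of \cite{wei} are constant schedules, with $R_t=(1-\eta)N$ for a mixing weight $\eta$.

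\textbf{Objective.} A \emph{target} is a nonempty closed set $\cC\subseteq\mathcal M$. The preservation constraints of \cite{wei} are the targets $\{m\in\mathcal M:\ip{v_\ell}{m}\ge\theta_\ell\text{ for all }\ell\}$. A policy \emph{preserves} $\cC$ if almost surely $\dist(m_t,\cC)\le(d+1)/N$ for every $t\ge1$. The tolerance only allows for rounding to integer counts. We study
\[
R_N^\star(\cC)=\inf_{\text{policies preserving }\cC}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\E R_t .
\]
Instance-dependent prices that are bounded above and away from zero change this quantity by at most constant factors.

\section{Long-Term Cost of Preservation}

We first allow all policies and then restrict to schedules.

\subsection{Retraining with adaptive reference data}\label{sec:adaptive}

The analysis needs the following estimates, which are uniform in the instance space and in $K$.

\begin{lemma}[Expansion of the curation operator]\label{lem:curation}
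Let $u=r_w-\E_pr_w$ and $V=\E_pu^2$. There are $c_0,C>0$, depending only on $\tau$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $e^{-2\tau}\le H_{p,w}\le e^{2\tau}$;
\item $|H_{p,w}-1-\tau_Ku|\le C(u^2+V)$ and $\E_p(H_{p,w}-1)^2\le CV$;
\item $\E_p[H_{p,w}r_w]-\E_pr_w\ge c_0V$.
\end{enumerate}
\end{lemma}

The proof is in Appx.~\ref{app:curation}. The strength of curation is thus measured by the reward variance $V$. Once users have adapted, this variance vanishes exactly at the following distributions.

\begin{definition}[Balanced distributions]
A distribution $p$ is \emph{balanced} if $\ip{\bphi(p)}{\varphi(x)}$ is constant on its support. Let $\mathcal B\subseteq\mathcal M$ be the set of mean features of balanced distributions.
\end{definition}

Point masses are balanced, so $\varphi(\X)\subseteq\mathcal B$. The set $\mathcal B$ does not depend on $K$, $\tau$ or $\beta$. Our running example is that of \emph{class features}, where $\X=\{1,\dots,n\}$ and $\varphi(x)$ is the $x$th basis vector of $\R^n$. There the balanced distributions are the uniform distributions on nonempty subsets.

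\begin{theorem}[Optimal cost of preservation]\label{thm:main}
For all $2\le K\le\infty$, $\tau>0$, $\beta\in(0,1]$ and every target $\cC$, as $N\to\infty$,
\[
R_N^\star(\cC)=
\begin{cases}
0&\text{if $\cC$ meets $\varphi(\X)$},\\
\Theta(\sqrt N)&\text{if $\cC$ meets $\mathcal B$ but not $\varphi(\X)$},\\
\Theta(N)&\text{if $\cC$ does not meet $\mathcal B$}.
\end{cases}
\]
\end{theorem}

The proof, in Appx.~\ref{app:main}, combines the next three results. The first case is the one in which a collapsed model already meets the constraint.

\textbf{Lower bounds.} Define
\[
D(p,w)=\Var_p(r_w)+\|\bphi(p)-w\|^2,\qquad D_t=D(p_t,w_t),\qquad \Sigma_t=\Cov_{p_t}(\varphi).
\]
Then $D(p,w)=0$ exactly when $p$ is balanced and $w=\bphi(p)$.

\begin{proposition}[Cost of imbalance]\label{prop:energy}
There is a constant $C$, depending only on $\tau$ and $\beta$, such that for every policy and all $N,T$,
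\[
\sum_{t<T}\E D_t\le C\Bigl(1+\frac1N\sum_{t<T}\E R_t\Bigr).
\]
\end{proposition}

\begin{theorem}[Cost of noise]\label{thm:noise}
For each $s>0$ there are $c,C>0$, depending only on $\tau,\beta,s$, such that for every policy and all $N,T$,
\[
\frac1T\sum_{t<T}\E R_t\ \ge\ c\sqrt N\cdot\frac1T\sum_{t<T}\Pr\bigl(\|\Sigma_t\|_{\rm op}\ge s\bigr)-C\Bigl(1+\frac NT\Bigr).
\]
\end{theorem}

The proofs are in Appx.~\ref{app:energy} and~\ref{app:noise}. Both bounds apply to policies that meet a target in only a constant fraction of rounds. They use only that $p_{t+1}$ is within total variation distance $R_t/N$ of $\hat q_t$, so they also cover platforms that delete or replace $R_t$ samples of their choice.

The difficulty in Thm.~\ref{thm:noise} is that balanced distributions can form continua, along which a policy may wander, so there is no single equilibrium at which to linearize. We show instead that $\Sigma_tw_t$ and $m_t-w_t$ satisfy a linear recursion everywhere, up to errors controlled by Prop.~\ref{prop:energy}. In a direction of feature variance $\lambda$, this recursion expands by the larger root $\mu(\lambda)$ of
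\begin{equation}\label{eq:mu}
(\mu-1)(\mu-1+\beta)=\beta\tau_K\lambda\mu .
\end{equation}
The discriminant is at least $\beta^2$, so $\mu$ is smooth on $[0,\infty)$. It is strictly increasing, with $\mu(0)=1$.

\textbf{Upper bound.} By Carath\'eodory's theorem applied to the support of a balanced distribution, each $m^\star\in\mathcal B$ is the mean feature of a balanced $p^\star$ whose support $S$ has affinely independent features. In particular $|S|\le d+1$. For a distribution $p$ on $S$, let $[p]$ be a distribution on $S$ with probabilities in $N^{-1}\mathbb Z$ and $\max_x|[p](x)-p(x)|\le1/N$.

\begin{algorithm}[ht]
\caption{Quota filling}\label{alg:quota}
\begin{algorithmic}[1]
\REQUIRE Quotas $N[p^\star](x)$ for $x\in S$, and quota zero outside $S$
\FOR{$t=0,1,2,\dots$}
\STATE Accept curated samples in order, stopping before the first one that would exceed its quota
\STATE Fill all remaining quotas with reference samples and retrain
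\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Cost of quota filling]\label{prop:quota}
Alg.~\ref{alg:quota} gives $p_t=[p^\star]$ for all $t\ge1$. For large $N$ it satisfies $\E R_t\le C\sqrt N+CN(1-\beta)^t$, with $C$ independent of $N$ and $t$.
\end{proposition}

The proof is in Appx.~\ref{app:main}, which also verifies the next two remarks. The second term is a one-time cost of order $N/\beta$, paid while users adapt.

\begin{remark}[Role of preference drift]\label{rem:frozen}
Suppose instead that $\beta=0$, that $\X$ is finite, and that $r_{w_0}$ takes different values at different feature vectors. Then every target disjoint from $\varphi(\X)$ costs $\Theta(N)$.
\end{remark}

\begin{remark}[Committing before the batch]\label{rem:commit}
A platform that knows $q_t$ need not inspect the batch. At cost $O(\sqrt N)$ it can keep $m_t$ in any fixed neighborhood of $m^\star$, with probability $1-e^{-\Omega(N)}$ in each round.
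\end{remark}

\subsection{Retraining with scheduled reference data}\label{sec:scheduled}

A schedule cannot react to the noise. We therefore ask less of it, and count the rounds in which it comes near the target.

\begin{theorem}[Necessity of feedback]\label{thm:schedule}
Let $\X$ be finite with finitely many balanced distributions, and let $\cC$ be disjoint from $\varphi(\X)$. There are $\bar\rho,\delta,c,C>0$ such that for all large $N$, every schedule and every $T$,
\[
\E\,\#\{t<T:\dist(m_t,\cC)\le\delta\}\ \le\ C\ln N\,\Bigl(1+\#\{t<T:R_t>\bar\rho N\}+Te^{-cN}\Bigr).
\]
\end{theorem}

The proof is in Appx.~\ref{app:schedule}. The finiteness hypothesis holds whenever the features are affinely independent, because a balanced mean is the point of least norm in the affine hull of the features in its support.

A constant schedule with $1-\eta\le\bar\rho$ thus meets the target in only $O(\ln N)$ of the first $e^{cN}$ rounds, in expectation. In the middle case of Thm.~\ref{thm:main}, even the best fixed mixture loses a factor of order $\sqrt N$. More generally, any schedule that succeeds in a constant fraction of rounds pays $\Omega(N/\ln N)$ per round. For $\beta=1$, periodic resets attain this order (Appx.~\ref{app:schedule}).

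\section{Steering at the Optimal Constant}\label{sec:constants}

Quota filling cancels every fluctuation at once. It is cheaper to cancel only as much as the loop would amplify. In this section, interiors are taken relative to $\mathcal M$.

\begin{theorem}[A bound for every feature geometry]\label{thm:width}
Let $p^\star$ be balanced, with support $S$ having affinely independent features, and let $\bphi(p^\star)$ lie in the interior of $\cC$. Then, with $\gamma\sim\mathcal N(0,I_d)$,
\[
\limsup_{N\to\infty}\frac{R^\star_N(\cC)}{\sqrt N}\le\sqrt{2\tau_K}\;\E\max_{x\in S}\ip{\gamma}{\varphi(x)}\le2\sqrt{\tau_K\ln|S|}\le 2\sqrt{\tau_K\ln(d+1)} .
\]
\end{theorem}

The proof is in Appx.~\ref{app:width}. The bound does not depend on $\beta$ or on how small the probabilities $p^\star(x)$ are. Class features come within a factor $2$ of it.

\begin{theorem}[Sharp cost of keeping $n$ classes]\label{thm:classes}
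Take class features with $n\ge2$. Suppose $\cC$ contains the uniform distribution in its interior and contains no other balanced distribution. An example is $\cC=\{p:p(x)\ge\theta_x\text{ for all }x\}$ with $0<\theta_x<1/n$. Put
\[
\mu=\mu(1/n),\qquad \Gamma_n=\E\max_{i\le n}\gamma_i,\qquad \kappa_n=\Gamma_n\sqrt{\frac{n(\mu-1)}{\mu+1}},
\]
where the $\gamma_i$ are independent standard Gaussians. Then
\[
\kappa_n\le\liminf_{N\to\infty}\frac{R_N^\star(\cC)}{\sqrt N}\le\limsup_{N\to\infty}\frac{R_N^\star(\cC)}{\sqrt N}\le\bigl(1+\min\{1/\mu,\varepsilon_n\}\bigr)\kappa_n ,
\]
where $\varepsilon_n$ depends only on $n$ and $\tau$ and tends to $0$ as $n\to\infty$. The upper bound needs only the interior condition. For fixed $K,\tau,\beta$,
\[
\kappa_n\sim\sqrt{(1-1/K)\,\tau\ln n}\qquad(n\to\infty).
\]
\end{theorem}

The proof is in Appx.~\ref{app:classes}. The floors $\theta_x$ do not enter the answer. The asymptotically optimal policy is nonlinear. It dilutes all classes at a constant rate, tops up those whose score falls below a common level, and on rare occasions resets a class whose score is too high. The score combines a class's current share with the users' preference for it.

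\textbf{Diversity as the target.} Measure the diversity of $p$ by its feature variance $\E_p\|\varphi-\bphi(p)\|^2=1-\|\bphi(p)\|^2$. Let $\sigma^2$ be its maximum, and assume $\sigma^2>0$.

\begin{corollary}[Cost of diversity]\label{cor:diversity}
For $\epsilon\in[0,1)$ let $\cC_\epsilon=\{m\in\mathcal M:1-\|m\|^2\ge(1-\epsilon)\sigma^2\}$. Then $R_N^\star(\cC_\epsilon)=\Theta(\sqrt N)$. If $\epsilon>0$, then in every dimension
\[
\limsup_{N\to\infty}R_N^\star(\cC_\epsilon)/\sqrt N\le2\sqrt{\tau_K\ln(1+1/\epsilon)} .
\]
In the worst case over feature maps, this is tight up to an absolute constant as $\epsilon\to0$.
\end{corollary}

The proof is in Appx.~\ref{app:diversity}. Holding a model at maximal diversity is therefore far cheaper than holding it at any unbalanced mean, however little diversity that mean has. Appx.~\ref{app:examples} applies these results to the design problems of \cite{wei}.

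\section{Discussion}

The proof of Prop.~\ref{prop:quota} uses only that rewards on $S$ equalize geometrically, up to $O(1/N)$, while the model is held still. It therefore also covers finitely many user groups with different positive adaptation rates. It covers class features with an additional innate reward $r^0$ as well, on taking $p^\star(x)=(1+\sum_yr^0(y))/n-r^0(x)$ when these numbers are positive. We claim the lower bounds only for the model of Sec.~\ref{sec:problem}.

That model is idealized. The learner reproduces its training set, and the platform can recognize and source each type of instance. Constraints involve only mean features, so $d+1$ instances always suffice to meet them. The constants of Sec.~\ref{sec:constants} are limits in $N$ at fixed dimension, and we report no experiments. Finally, the saving arises because exposure makes users indifferent among the preserved instances, and a platform has to decide whether that influence is acceptable.

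\section{Conclusion}

Under co-evolving preferences, the reference data needed to preserve a target is zero, of order $\sqrt N$, or of order $N$, and the feature geometry alone decides which. Diversity falls in the middle case, where feedback improves on every fixed mixture by a factor of order $\sqrt N$ under the hypothesis of Thm.~\ref{thm:schedule}. We leave open the exact constant in the linear case, the factor $2$ between Thms.~\ref{thm:width} and~\ref{thm:classes}, and the removal of that hypothesis.

\begin{thebibliography}{99}\small
\bibitem{alemohammad} S.~Alemohammad et al. Self-consuming generative models go MAD. \emph{ICLR}, 2024.
\bibitem{arapostathis} A.~Arapostathis, A.~Biswas and V.~S.~Borkar. Controlled equilibrium selection in stochastically perturbed dynamics. arXiv:1504.04889.
\bibitem{bertrand} Q.~Bertrand, A.~J.~Bose, A.~Duplessis, M.~Jiralerspong and G.~Gidel. On the stability of iterative retraining of generative models on their own data. \emph{ICLR}, 2024.
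\bibitem{conley} C.~Conley. \emph{Isolated Invariant Sets and the Morse Index}. AMS, 1978.
\bibitem{dean} S.~Dean and J.~Morgenstern. Preference dynamics under personalized recommendations. \emph{EC}, 2022.
\bibitem{falahati} A.~Falahati, M.~Mohammadi Amiri, K.~Larson and L.~Golab. Curated synthetic data doesn't have to collapse: a theoretical study of generative retraining with pluralistic preferences. arXiv:2605.07724.
\bibitem{ferbach} D.~Ferbach, Q.~Bertrand, A.~J.~Bose and G.~Gidel. Self-consuming generative models with curated data provably optimize human preferences. \emph{NeurIPS}, 2024.
\bibitem{fischer} A.~Fischer, I.~V\'azquez-Garc\'ia and V.~Mustonen. The value of monitoring to control evolving populations. arXiv:1406.6957.
\bibitem{garey} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{kwakernaak} H.~Kwakernaak and R.~Sivan. \emph{Linear Optimal Control Systems}. Wiley, 1972.
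\bibitem{leinster} T.~Leinster and M.~W.~Meckes. Maximizing diversity in biology and beyond. arXiv:1512.06314.
\bibitem{ott} E.~Ott, C.~Grebogi and J.~A.~Yorke. Controlling chaos. \emph{Phys.\ Rev.\ Lett.} 64, 1990.
\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann.\ Probab.} 18, 1990.
\bibitem{shumailov} I.~Shumailov et al. AI models collapse when trained on recursively generated data. \emph{Nature} 631, 2024.
\bibitem{turgeman} R.~Turgeman and T.~Tirer. Model collapse is avoidable even as real data vanishes: a sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.
\bibitem{wei} X.~Wei, T.~Xie, D.~Zhu and X.~Zhang. Self-consuming generative models with co-evolving human preferences. \emph{NeurIPS}, 2026. arXiv:2610.09415.
\bibitem{willems} J.~C.~Willems. Dissipative dynamical systems, part I: general theory. \emph{Arch.\ Rational Mech.\ Anal.} 45, 1972.
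\bibitem{zhao} H.~Zhao, J.~Fu and T.~Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Self-consuming loops.}
The coupled model, the preservation constraints and the question of their minimal cost come from \cite{wei}, as does the equal-reward description of fixed points of retraining. The curation operator is due to \cite{ferbach}, whose reward-improvement inequality is the model for Lem.~\ref{lem:curation}(c). Stability under a constant reference fraction is studied in \cite{bertrand,ferbach,zhao}. Several fixed rewards can sustain diversity without reference data \cite{falahati}, but under \eqref{eq:pref} groups with a common adaptation rate lose their differences geometrically. A vanishing fraction of real data also suffices in \cite{turgeman}. That result concerns Gaussian estimation from accumulated, uncurated data, and the fraction vanishes with time rather than with $N$. Preference drift without retraining is studied in \cite{dean}.

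\paragraph{Maximal diversity.}
Balanced distributions are the invariant distributions of Leinster and Meckes \cite[Lemma 5.2]{leinster} for the similarity $(1+\ip{\varphi(x)}{\varphi(y)})/2$. They show that diversity is maximized at such a distribution. The sampling step in Cor.~\ref{cor:diversity} is Maurey's empirical method.

\paragraph{Control of unstable states.}
That small feedback can hold a system at an unstable state is a classical idea \cite{ott}. Fischer et al.\ \cite{fischer} use monitoring and controlled selection to maintain a polymorphism in a Wright--Fisher population. The closest mathematical work we know is \cite{arapostathis}, on small-noise diffusions with quadratic control cost and isolated equilibria. Our cost counts samples, so it is linear and one-sided, and Thm.~\ref{thm:noise} assumes nothing about the equilibria. We use storage functions in the sense of \cite{willems}. The escape argument for schedules is in the spirit of \cite{pemantle}, and the treatment of perturbed orbits is in the spirit of \cite{conley}. The linear feedback in Appx.~\ref{app:width} is the usual minimum-energy regulator \cite{kwakernaak}.

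\section{Worked Examples}\label{app:examples}

All examples use class features.

\paragraph{Example A: protected classes.}
Give $k\ge2$ classes positive floors with sum at most $1$. A balanced distribution meeting them is uniform on at least $k$ classes. By Thm.~\ref{thm:main}, the cost is $\Theta(\sqrt N)$ if every floor is at most $1/k$, and $\Theta(N)$ otherwise.

\paragraph{Example B: the CIFAR-10 designs of \cite{wei}.}
These protect four of ten classes, with floors $(0.08,0.08,0.08,0.08)$ or $(0.05,0.08,0.10,0.15)$. They use about $33\%$ and $39\%$ reference data. With an ideal classifier, both targets cost $\Theta(\sqrt N)$ by Example A. For the first, the parameters $\tau=5$, $K=\infty$, $\beta=0.01$ give $\mu\approx1.068$, and the upper bound of Thm.~\ref{thm:classes} is about $1.71\sqrt N$. At $N=5000$ this is about $120$ samples per round, against about $1650$. The theorem is asymptotic and does not certify this figure at that $N$.

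\paragraph{Example C: deciding the regime is NP-hard.}
Let $a\in\mathbb Z^n$ have entries of both signs. The two preservation constraints $\ip{\one\pm a}{p}\ge1$ say that $\ip ap=0$. By Thm.~\ref{thm:main}, their cost is $o(N)$ exactly when a nonempty set of entries of $a$ sums to zero. This is the subset sum problem \cite{garey}.

\section{Proofs}

We write $\E_t$ for expectation given the history before the batch of round $t$. We put $\rho_t=R_t/N$ and $V_t=\Var_{p_t}(r_{w_t})$. Constants $c,C>0$ may change from line to line and never depend on $N$, $t$ or $T$. With $\xi_t=\bphi(\hat q_t)-\bphi(q_t)$, we have
\begin{equation}\label{eq:mean}
\E_t\xi_t=0,\qquad \|m_{t+1}-\bphi(q_t)-\xi_t\|\le2\rho_t .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:curation}}\label{app:curation}

Let $K$ be finite. The case $K=\infty$ follows by taking limits. For $z\in\R^K$ whose entries differ by at most $2$, put $\pi_j(z)=e^{\tau z_j}/\sum_ie^{\tau z_i}$. Then $e^{-2\tau}\le K\pi_j\le e^{2\tau}$. Since $H_{p,w}(x)=\E\,K\pi_1(u(x),u(X_2),\dots,u(X_K))$, this proves (a).

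For $\theta\in[0,1]$ let $f(\theta)=K\pi_1(\theta z)$. Then $f(0)=1$, $f'(0)=\tau(z_1-K^{-1}\sum_jz_j)$, and
\[
f''=\tau^2f\cdot\Bigl[\Bigl(z_1-\sum_j\pi_jz_j\Bigr)^2-\sum_j\pi_jz_j^2+\Bigl(\sum_j\pi_jz_j\Bigr)^2\Bigr],
\]
with $\pi_j$ evaluated at $\theta z$. Hence $|f''|\le C(z_1^2+K^{-1}\sum_jz_j^2)$. Taylor's formula and $\E_pu=0$ give the first bound in (b). The second follows because $|u|\le2$ and $V\le1$.

Finally, $\partial(K\pi_1)/\partial z_1=\tau K\pi_1(1-\pi_1)\ge c_0:=\tau e^{-4\tau}/2$. As $\E_pH_{p,w}=1$, the left side of (c) equals
\[
\tfrac12\E\bigl[(H_{p,w}(X)-H_{p,w}(X'))(r_w(X)-r_w(X'))\bigr]\ge c_0V,
\]
where $X,X'\sim p$ are independent. \qed

\medskip
We record a consequence. Let $p^\star$ be balanced with finite support $S$ and mean feature $m^\star$. For $p$ supported on $S$ and $x\in S$, we have $u(x)=\ip{w-m^\star}{\varphi(x)-\bphi(p)}$. Part (b) then gives $|H_{p,w}(x)-1|\le C\|w-m^\star\|$ and
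\begin{equation}\label{eq:linear}
p(x)H_{p,w}(x)=p(x)+\tau_Kp^\star(x)\ip{w-m^\star}{\varphi(x)-m^\star}+O\bigl(\|p-p^\star\|^2+\|w-m^\star\|^2\bigr).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:energy}}\label{app:energy}

Let $\cL(p,w)=\E_p\|\varphi-w\|^2\in[0,4]$ and $\cL_t=\cL(p_t,w_t)$. Updating first $p$ and then $w$ gives
\[
\cL_{t+1}-\cL_t=-2\ip{w_t}{m_{t+1}-m_t}-\beta(2-\beta)\|m_{t+1}-w_t\|^2 .
\]
By \eqref{eq:mean} and Lem.~\ref{lem:curation}(c), $\E_t\ip{w_t}{m_{t+1}-m_t}\ge c_0V_t-2\E_t\rho_t$. By \eqref{eq:mean} and convexity, $\E_t\|m_{t+1}-w_t\|^2\ge\|\bphi(q_t)-w_t\|^2-8\E_t\rho_t$. Therefore
\begin{equation}\label{eq:energy}
\E_t\cL_{t+1}\le\cL_t-2c_0V_t-\beta\|\bphi(q_t)-w_t\|^2+12\,\E_t\rho_t .
\end{equation}
Lem.~\ref{lem:curation}(b) gives $\|\bphi(q_t)-m_t\|^2\le CV_t$, so $D_t\le CV_t+2\|\bphi(q_t)-w_t\|^2$. Thus $\E_t\cL_{t+1}\le\cL_t-cD_t+12\,\E_t\rho_t$. Take expectations and sum over $t$. \qed

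\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Here constants depend only on $\tau,\beta,s$, and matrices carry the Frobenius norm unless marked otherwise. Put $\mathcal E_t=D_t+\E_t\rho_t+1/N$. Call $Z$ \emph{small} if $\E_t\|Z\|^2\le C\mathcal E_t$, and write $Z\approx Z'$ if $\E_t\|Z-Z'\|\le C\mathcal E_t$. By Cauchy--Schwarz, a product of two small quantities is $\approx0$.

\paragraph{Step 1: a closed recursion.}
Let $f$ map $\X$ to a Euclidean space, with $\|f\|\le4$, and be determined before the batch of round $t$. Lem.~\ref{lem:curation}(b) bounds the bias of $\E_{\hat q_t}f$ and Lem.~\ref{lem:curation}(a) bounds its variance. This gives
\begin{equation}\label{eq:test}
\E_t\|\E_{\hat q_t}f-\E_{p_t}f\|^2\le C(V_t+1/N)\,\E_{p_t}\|f\|^2,\qquad \|\E_{p_{t+1}}f-\E_{\hat q_t}f\|\le8\rho_t .
\end{equation}
Taking $f=\varphi$ and $f=\varphi\varphi^\top$ shows that $m_{t+1}-m_t$ and $\Sigma_{t+1}-\Sigma_t$ are small. Define
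\[
h_t=\Sigma_tw_t,\qquad \Delta_t=m_t-w_t,\qquad k_t=m_{t+1}-w_t .
\]
All three are small, since $\|h_t\|^2\le V_t$. By \eqref{eq:pref},
\[
\Delta_{t+1}=(1-\beta)k_t,\qquad h_{t+1}=\Sigma_{t+1}w_t+\beta\Sigma_{t+1}k_t,
\]
so these two are small as well.

Now take $f=(\varphi-m_t)\ip{w_t}{\varphi-m_t}$. It satisfies $\E_{p_t}\|f\|^2\le4V_t$, so \eqref{eq:test} gives $\E_{p_{t+1}}f\approx\E_{p_t}f=h_t$. Also
\[
\E_{p_{t+1}}f=\Sigma_{t+1}w_t+(m_{t+1}-m_t)\ip{w_t}{m_{t+1}-m_t}\approx\Sigma_{t+1}w_t .
\]
Lem.~\ref{lem:curation}(b) gives $\|\bphi(q_t)-m_t-\tau_Kh_t\|\le CV_t$. Together with \eqref{eq:mean}, we obtain
\begin{equation}\label{eq:closed}
k_t\approx\Delta_t+\tau_Kh_t+\xi_t,\qquad \Delta_{t+1}=(1-\beta)k_t,\qquad h_{t+1}\approx h_t+\beta\Sigma_tk_t .
\end{equation}

\paragraph{Step 2: an expanding coordinate.}
Let $\chi(\lambda)=(\lambda-s/2)_+$ and define
\[
Y_t=\chi(\Sigma_t)\bigl[\tau_Kh_t+(I-\mu(\Sigma_t)^{-1})\Delta_t\bigr].
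\]
The spectrum of $\Sigma_t$ lies in $[0,1]$, so $\|Y_t\|\le C$.

A Lipschitz function $\psi$ acts on symmetric matrices as a Lipschitz map with the same constant. Indeed, if $A$ and $B$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then $\|\psi(A)-\psi(B)\|^2=\sum_{i,j}(\psi(a_i)-\psi(b_j))^2\ip{u_i}{v_j}^2$. Replacing $\Sigma_{t+1}$ by $\Sigma_t$ in the matrix functions defining $Y_{t+1}$ therefore changes it by a sum of products of two small quantities.

By \eqref{eq:mu}, $\beta\tau_K\lambda+(1-\beta)(1-1/\mu(\lambda))=\mu(\lambda)-1$. Hence \eqref{eq:closed} yields
\[
Y_{t+1}\approx\chi(\Sigma_t)\bigl[\tau_Kh_t+(\mu(\Sigma_t)-I)k_t\bigr]\approx\mu(\Sigma_t)Y_t+\nu_t,
\qquad \nu_t:=\chi(\Sigma_t)(\mu(\Sigma_t)-I)\xi_t .
\]

\paragraph{Step 3: the noise increases its norm.}
Put $\mu_0=\mu(s/2)>1$ and $b=\mu(\Sigma_t)Y_t$. The cutoff $\chi$ ensures $\|b\|\ge\mu_0\|Y_t\|$. Since $\E_t\nu_t=0$, we have $\E_t\|b+\nu_t\|\ge\|b\|$. By the triangle inequality it follows that $\E_t\|b+\nu_t\|\ge\frac12\E_t\|\nu_t\|$ too. Averaging these two bounds with weights $1/\mu_0$ and $1-1/\mu_0$ gives
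\[
\E_t\|b+\nu_t\|\ge\|Y_t\|+c\,\E_t\|\nu_t\| .
\]

Suppose $\|\Sigma_t\|_{\rm op}\ge s$, and let $v$ be a top unit eigenvector. Then $\|\nu_t\|\ge\frac s2(\mu_0-1)|Z|$, where $Z=\ip v{\xi_t}$. The variable $Z$ is an average of $N$ independent centered variables bounded by $2$. By Lem.~\ref{lem:curation}(a), each has variance at least $e^{-2\tau}s$. So $\E_tZ^2\ge c/N$ and $\E_tZ^4\le C/N^2$, and H\"older's inequality gives
\[
\E_t|Z|\ge(\E_tZ^2)^{3/2}(\E_tZ^4)^{-1/2}\ge c/\sqrt N .
\]
We conclude that
\[
\E_t\|Y_{t+1}\|\ge\|Y_t\|+\frac c{\sqrt N}\one\{\|\Sigma_t\|_{\rm op}\ge s\}-C\mathcal E_t .
\]
Summing, and using Prop.~\ref{prop:energy} and $\|Y_T\|\le C$, gives
\[
\frac c{\sqrt N}\sum_{t<T}\Pr(\|\Sigma_t\|_{\rm op}\ge s)\le C\Bigl(1+\frac TN+\sum_{t<T}\E\rho_t\Bigr).
\]
Multiply by $N/T$ and rearrange. \qed

\subsection{Proofs of Proposition~\ref{prop:quota} and Theorem~\ref{thm:main}}\label{app:main}

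\begin{lemma}[Cost of one round]\label{lem:round}
Let a batch with empirical distribution $\hat q$ be drawn from a distribution $q$ on a finite set $S$, with $\min_Sq\ge\pi>0$. For each $\epsilon\in(0,1)$ there is a random variable $Z\ge0$ with $\E Z\le C(\epsilon,\pi)$ and the following property. Let $p'$ be any distribution on $S$ with probabilities in $N^{-1}\mathbb Z$, and let $R$ be the least number of reference samples that produces $p'$. Then
\[
\frac{A-Z}{1+\epsilon}\le R\le\frac{A+Z}{1-\epsilon}+1,\qquad\text{where }A=N\max_{x\in S}\frac{\hat q(x)-p'(x)}{q(x)}\ge0 .
\]
\end{lemma}

\begin{proof}
Let $n_k(x)$ count the occurrences of $x$ among the last $k$ samples. One can produce $p'$ with $k$ reference samples exactly when $n_k(x)\ge N(\hat q(x)-p'(x))$ for all $x$. Put
\[
Z=\max_{0\le k\le N,\ x\in S}\bigl(|n_k(x)/q(x)-k|-\epsilon k\bigr).
\]
Hoeffding's inequality gives $\Pr(Z>z)\le2|S|\sum_{k\ge1}e^{-2\pi^2\epsilon^2k-4\pi^2\epsilon z}$ for $z\ge0$, which bounds $\E Z$. Every feasible $k$ satisfies $(1+\epsilon)k+Z\ge A$. Every $k\le N$ with $(1-\epsilon)k-Z\ge A$ is feasible, and so is $k=N$.
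\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quota}]
The algorithm produces $[p^\star]$ with the least possible number of reference samples. The bound is trivial at $t=0$. For $t\ge1$ and large $N$, we have $q_t\ge e^{-2\tau}p^\star/2$. By \eqref{eq:pref}, $\|w_t-m^\star\|\le2(1-\beta)^t+|S|/N$. By the estimate preceding \eqref{eq:linear}, $\|q_t-[p^\star]\|\le C\|w_t-m^\star\|$. Finally $\E\|\hat q_t-q_t\|\le N^{-1/2}$. Apply Lem.~\ref{lem:round} with $\epsilon=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\varphi(x)\in\cC$, set $p_1=\delta_x$. No further reference data is needed.

Suppose $\cC$ does not meet $\varphi(\X)$. By strict convexity of the ball, the points of $\mathcal M$ of norm $1$ are those of $\varphi(\X)$, so $\max_{m\in\cC}\|m\|<1$. For large $N$, a preserving policy therefore keeps $\|\Sigma_t\|_{\rm op}\ge(1-\|m_t\|^2)/d$ bounded away from zero for $t\ge1$. Thm.~\ref{thm:noise} gives $R_N^\star=\Omega(\sqrt N)$. If $\cC$ meets $\mathcal B$, Prop.~\ref{prop:quota} gives the matching upper bound, because $\|\bphi([p^\star])-m^\star\|\le(d+1)/N$.

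Suppose $\cC$ does not meet $\mathcal B$. The functions $D$ and $\bphi$ are continuous on $\mathcal P(\X)\times\mathcal W$, which is compact in the weak topology. So there is $\delta>0$ such that $D(p,w)\ge\delta$ whenever $\dist(\bphi(p),\cC)\le\delta$. Prop.~\ref{prop:energy} gives $R_N^\star=\Omega(N)$. Training only on reference data, with a rounded distribution on at most $d+1$ instances, gives $R_N^\star\le N$.
\end{proof}

\paragraph{Proof of Remark~\ref{rem:frozen}.}
Inequality \eqref{eq:energy} also holds for $\beta=0$. Here $\Var_p(r_{w_0})$ vanishes only if $\bphi(p)\in\varphi(\X)$, so by compactness it is bounded below near the target. Summing \eqref{eq:energy} gives the claim. \qed

\paragraph{Proof of Remark~\ref{rem:commit}.}
Set $p_1=[p^\star]$. For $t\ge1$, keep $N_t=\lfloor N\min_{x\in S}p^\star(x)/q_t(x)\rfloor$ curated samples. Take as reference counts a rounding of the nonnegative vector $Np^\star-N_tq_t$ with the same sum. Then $p_{t+1}-p^\star$ is a centered multinomial count divided by $N$, plus $O(1/N)$. Hoeffding's inequality gives the probability bound. Moreover $\E\|p_t-p^\star\|+\E\|w_t-m^\star\|\le C/\sqrt N+2(1-\beta)^t$, and $\rho_t\le C\|q_t-p^\star\|+1/N$. This gives the cost bound. \qed

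\subsection{Proof of Theorem~\ref{thm:schedule}}\label{app:schedule}

Write $z=(p,w)$, and let $\iota(p)=(p,\beta\bphi(p))$, extended linearly to signed measures. Without noise or reference data, the update is the smooth map $F(z)=\iota(pH_{p,w})+(0,(1-\beta)w)$. The computation of Appx.~\ref{app:energy} gives $\cL(F(z))\le\cL(z)-c_2D(z)$ for some $c_2>0$. Under a schedule,
\[
z_{t+1}=F_t(z_t)+\nu_t,\qquad \nu_t=\iota\Bigl(\frac1N\sum_{i\le N-R_t}(\delta_{X_{t,i}}-q_t)\Bigr),
\]
where the $X_{t,i}$ form the batch. The map $F_t$ is deterministic, with $\|F_t-F\|_{C^1}\le C\rho_t$. The function $D$ has finitely many zeros $z^\star=(p^\star,m^\star)$, all fixed by $F$. Call a zero \emph{mixed} if $\|m^\star\|<1$.

\paragraph{Step 1: escape from a mixed zero.}
We claim that there is $r_1>0$ such that, for large $N$, from any time and state, the expected number of consecutive rounds with $\|z_t-z^\star\|<r_1$ and $\rho_t\le r_1$ is at most $C\ln N$. We may start at time $0$. By changing the schedule from its first violation on, we may also assume $\rho_t\le r_1$ for all $t$.

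Let $J$ be the derivative of $F$ at $z^\star$. Take an eigenvector $v$ of $\Cov_{p^\star}(\varphi)$ with eigenvalue $\lambda>0$, and put $f(x)=p^\star(x)\ip v{\varphi(x)-m^\star}$. Then $\bphi(f)=\lambda v$, and \eqref{eq:linear} gives
\[
J(af,bv)=\bigl((a+\tau_Kb)f,\ [(1-\beta)b+\beta\lambda(a+\tau_Kb)]v\bigr).
\]
By \eqref{eq:mu}, $J$ multiplies $\lambda a+\beta^{-1}(\mu(\lambda)-1)b$ by $\mu(\lambda)$. This quantity is positive at $\iota(f)$, so $\|J^t\iota(f)\|\ge c\mu(\lambda)^t$.

Choose $\vartheta\in(1,\mu(\lambda))$ that is not the modulus of an eigenvalue of $J$. Split tangent vectors as $y=y^++y^-$ along the spectral subspaces for moduli above and below $\vartheta$. Choose norms on these subspaces with $\|Jy^+\|\ge(\vartheta+\epsilon)\|y^+\|$ and $\|Jy^-\|\le(\vartheta-\epsilon)\|y^-\|$ for some $\epsilon>0$. Since $\iota(f)^+\ne0$, we can scale the second norm so that $Q(y)=\|y^+\|-\|y^-\|$ is positive at $\iota(f)$. We have $Q(Jy)\ge\vartheta Q(y)+\epsilon(\|y^+\|+\|y^-\|)$. So for small $r_1$, the mean value theorem gives
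\begin{equation}\label{eq:cone}
Q(F_t(z)-F_t(z'))\ge\vartheta Q(z-z')\qquad\text{for all states }z,z'\text{ within $r_1$ of }z^\star .
\end{equation}

Run two independent copies $z_t,z_t'$ from the same state in this ball. As long as both have stayed in it, \eqref{eq:cone} gives
\[
\sqrt N\,\vartheta^{-(t-1)}Q(z_t-z_t')\ge\sqrt N\,Q(z_1-z_1')-W,\qquad W=C\sqrt N\sum_{j\ge1}\vartheta^{-j}\|\nu_j-\nu_j'\| .
\]
Given round $0$, Markov's inequality gives $W\le L$ with probability at least $1/2$, for a constant $L$ independent of $r_1$ and $N$.

As $N\to\infty$, $z_0\to z^\star$ and $\rho_0\to0$, the vector $\sqrt N(z_1-z_1')$ converges in law to a centered Gaussian whose support contains the line through $\iota(f)$. This Gaussian charges the open set $\{Q>L+1\}$. Hence there is $c_1>0$ such that $\Pr(\sqrt NQ(z_1-z_1')>L+1)\ge2c_1$, uniformly for small $r_1$ and large $N$.

With probability at least $c_1$, therefore, $Q(z_t-z_t')\ge\vartheta^{t-1}/\sqrt N$ until a copy leaves the ball. This forces an exit within $C\ln N$ rounds. By independence, a single copy stays that long with probability at most $\sqrt{1-c_1}$. The Markov property now proves the claim.

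\paragraph{Step 2: there are few excursions.}
Take disjoint open balls of a small radius $r$ around all zeros, with $r$ at most each $r_1$ above. Choose $r$ and $\delta$ so that $\dist(\bphi(p),\cC)>\delta$ on the balls around zeros that are not mixed. Choose $r$ also so that $F$ maps each ball to a set at distance more than $r$ from the other balls.

Pick $\alpha>0$ with $c_2D\ge4\alpha$ outside the balls. Cover the values of $\cL$ at the zeros by a finite union $I$ of open intervals of total length at most $\alpha$. Let $\tilde\cL(z)\in[0,4]$ be the Lebesgue measure of $[0,\cL(z)]\setminus I$. For some $\epsilon'\in(0,r)$,
\begin{equation}\label{eq:flat}
\|z'-F(z)\|\le\epsilon'\quad\Longrightarrow\quad\tilde\cL(z')\le\tilde\cL(z)-\alpha\one\{z\text{ is outside the balls}\}.
\end{equation}
Indeed, on a small enough open neighborhood of the zeros, $\cL(z)$ and $\cL(z')$ lie in the same interval of $I$. Off that neighborhood $D$ is bounded below, so $\cL(z')\le\cL(z)-c_2D(z)/2$ when $\epsilon'$ is small.

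Call round $t$ \emph{large} if $\rho_t>\bar\rho$ or $\|z_{t+1}-F(z_t)\|>\epsilon'$. Let $\Lambda$ count the large rounds before $T$. For small $\bar\rho\le r$, Hoeffding's inequality gives
\[
\E\Lambda\le\#\{t<T:\rho_t>\bar\rho\}+CTe^{-cN}.
\]
By \eqref{eq:flat}, at most $C(1+\Lambda)$ rounds before $T$ begin outside the balls.

Call $t<T$ an \emph{entry} if $z_t$ is in the ball of a mixed zero, and either $t=0$, or round $t-1$ was large, or round $t-1$ began outside the balls. This event is determined before the batch of round $t$, and there are at most $C(1+\Lambda)$ entries. Every round that begins in such a ball and is not large belongs to a stretch of the kind in Step 1 that starts at an entry. The expected number of these rounds is thus at most $C\ln N\,(1+\E\Lambda)$. Every other round with $\dist(m_t,\cC)\le\delta$ is large or begins outside the balls. \qed

\paragraph{Tightness for $\beta=1$.}
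Let $m^\star\in\cC\cap\mathcal B$. Every $\lfloor c\ln N\rfloor$ rounds, train only on reference data distributed as $[p^\star]$, and use none in between. A reset puts the state within $C/N$ of $z^\star$. Since $F$ is Lipschitz, the expected distance $j$ rounds later is at most $C^{j+1}/\sqrt N$. For small $c$ this tends to zero uniformly over the period. The cost is $O(N/\ln N)$ per round.

\subsection{Proof of Theorem~\ref{thm:width}}\label{app:width}

The case $|S|=1$ is trivial. Otherwise let $\cH=\{\zeta\in\R^S:\E_{p^\star}\zeta=0\}$, with the inner product of $L^2(p^\star)$. Define $\Phi:\cH\to\R^d$ by $\Phi\zeta=\E_{p^\star}[\zeta\varphi]$, so that $(\Phi^*v)(x)=\ip v{\varphi(x)-m^\star}$. By affine independence, $G=\Phi^*\Phi$ is positive definite. Put $M=\mu(G)\succ I$.

Consider the system on $\cH$ given by
\begin{equation}\label{eq:gauss}
\zeta_{t+1}=\zeta_t+\tau_KG\omega_t+g_t-a_t,\qquad \omega_{t+1}=(1-\beta)\omega_t+\beta\zeta_{t+1}.
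\end{equation}
Here $\zeta_t$ and $\omega_t$ will describe the rescaled deviations of the model and of the preference. By \eqref{eq:mu}, the score $y_t=\zeta_t+\beta^{-1}(M-I)\omega_t$ satisfies
\begin{equation}\label{eq:score}
y_{t+1}=M(y_t+g_t-a_t),\qquad M\omega_{t+1}=(1-\beta)\omega_t+\beta y_{t+1}.
\end{equation}

\begin{lemma}[From Gaussian controls to policies]\label{lem:transfer}
Let $\zeta_0=\omega_0=0$, and let the $g_t$ be independent standard Gaussians on $\cH$. Let $a_t\in\cH$ depend on $g_0,\dots,g_t$ and on independent auxiliary randomness. If $\sup_t\E\|y_t\|^2<\infty$ and $m^\star$ is interior to $\cC$, then
\[
\limsup_{N\to\infty}\frac{R_N^\star(\cC)}{\sqrt N}\le\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\max_{x\in S}a_t(x).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:score}, $\omega_t$ and $\zeta_t$ are also bounded in $L^2$. The platform simulates \eqref{eq:gauss} as follows. It draws $g_0$ independently of the batch. For $t\ge1$ it computes
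\[
\hat g_t=\sqrt N(\hat q_t-q_t)/p^\star\in\cH
\]
and draws $g_t$ so that, given the history, $(\hat g_t,g_t)$ is an $L^1$-optimal coupling of $\hat g_t$ with a standard Gaussian. The $g_t$ are then independent standard Gaussians. With the least possible number of reference samples, the platform produces
\[
p_{t+1}=\begin{cases}[\,p^\star(1+\zeta_{t+1}/\sqrt N)\,]&\text{if }\|\zeta_{t+1}\|\le\delta\sqrt N,\\ [p^\star]&\text{otherwise.}\end{cases}
\]
For a small fixed $\delta$ and large $N$, this policy preserves $\cC$ and keeps $p_t\ge p^\star/2$ for $t\ge1$.

The following estimates are uniform over $t\ge1$ with $(1-\beta)^t\le1/N$. Since $\|\zeta\|\one\{\|\zeta\|>\delta\sqrt N\}\le\|\zeta\|^2/(\delta\sqrt N)$, we have
\[
p_t=p^\star(1+\zeta_t/\sqrt N)+O(1/N),\qquad w_t=m^\star+\Phi\omega_t/\sqrt N+O(1/N)\qquad\text{in }L^1 .
\]
The second identity follows from the first and \eqref{eq:pref}. Also $p_t-p^\star$ and $w_t-m^\star$ are $O(N^{-1/2})$ in $L^2$, and hence so are $q_t-p^\star$ and $\hat q_t-p^\star$. By \eqref{eq:linear},
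\[
q_t=p^\star\bigl(1+(\zeta_t+\tau_KG\omega_t)/\sqrt N\bigr)+O(1/N)\qquad\text{in }L^1 .
\]

As $N\to\infty$ and $q_t\to p^\star$, the conditional law of $\hat g_t$ tends to the standard Gaussian on $\cH$, by the central limit theorem. Its second moment is bounded, so the optimal coupling distance is bounded and tends to zero. Hence $\E\|\hat g_t-g_t\|\to0$, and \eqref{eq:gauss} gives
\[
\sqrt N(\hat q_t-p_{t+1})/p^\star=a_t+o(1)\qquad\text{in }L^1 .
\]
By Cauchy--Schwarz, replacing the denominator $p^\star$ by $q_t$ adds an error $O(N^{-1/2})$ in $L^1$. Lem.~\ref{lem:round} now gives $\E R_t/\sqrt N\le(1-\epsilon)^{-1}\E\max_xa_t(x)+o(1)$. Average over $t$, let $N\to\infty$, and then let $\epsilon\to0$.
\end{proof}

To prove the theorem, take $a_t=(I-M^{-2})(y_t+g_t)$. Then $y_{t+1}=M^{-1}(y_t+g_t)$, so $y_t+g_t$ is a centered Gaussian with covariance $\sum_{j=0}^tM^{-2j}\preceq(I-M^{-2})^{-1}$. Therefore $a_t$ is a centered Gaussian with
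\begin{equation}\label{eq:cov}
\Cov(a_t)\preceq I-M^{-2}\preceq2(I-M^{-1})\preceq2\tau_KG .
\end{equation}
The last step uses $1-1/\mu=\beta\tau_K\lambda/(\mu-1+\beta)\le\tau_K\lambda$. The vector $\sqrt{2\tau_K}\,\Phi^*\gamma$ has covariance $2\tau_KG$, so it has the law of $a_t$ plus an independent centered Gaussian. Jensen's inequality gives
\[
\E\max_xa_t(x)\le\sqrt{2\tau_K}\,\E\max_{x\in S}\ip\gamma{\varphi(x)}.
\]
The expected maximum of $|S|$ standard Gaussians is at most $\sqrt{2\ln|S|}$. Apply Lem.~\ref{lem:transfer}. \qed

\subsection{Proof of Theorem~\ref{thm:classes}}\label{app:classes}

Here $p^\star=m^\star$ is uniform, $G=I/n$ and $M=\mu I$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the vectors with sum zero. A standard Gaussian on $\cH$ is $\sqrt n\,\Pi\gamma$ with $\gamma\sim\mathcal N(0,I_n)$, and its expected maximum is $\sqrt n\,\Gamma_n$.

Since $\beta\mu\le\mu-1+\beta$, equation \eqref{eq:mu} gives $\mu-1\le\tau_K/n$. It then gives $n(\mu-1)\to\tau_K$ for fixed $\beta$. With $\Gamma_n\sim\sqrt{2\ln n}$, this proves the asymptotic formula for $\kappa_n$.

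\paragraph{Part 1: upper bound for every $n$.}
The first inequality in \eqref{eq:cov} and Lem.~\ref{lem:transfer} give the bound $\sqrt n\,\Gamma_n\sqrt{1-\mu^{-2}}=(1+1/\mu)\kappa_n$.

\paragraph{Part 2: upper bound for large $n$.}
Put
\[
\ell=\sqrt{2\ln(n\ln n)},\qquad \varsigma=(1-\mu^{-2})^{-1/2},\qquad b=\ell\varsigma,\qquad \alpha=b(1-1/\mu)=\ell\sqrt{\frac{\mu-1}{\mu+1}} .
\]
Driven by independent scalar standard Gaussians $\gamma_t$, define $z_0=0$ and
\[
U_t=\mu(z_t+\gamma_t-\alpha),\qquad z_{t+1}=U_t\one\{0\le U_t\le b\},\qquad \tilde a_t=z_t+\gamma_t-z_{t+1}/\mu .
\]
Then $z_t\in[0,b]$ and $z_{t+1}=\mu(z_t+\gamma_t-\tilde a_t)$. With $U_t^-=\max(-U_t,0)$, we also have
\begin{equation}\label{eq:scalar}
\tilde a_t=\alpha+\bigl(U_t\one\{U_t>b\}-U_t^-\bigr)/\mu .
\end{equation}
Let $A$, $B$ and $P$ be the averages over $t<T$ of $\E U_t^-$, $\E[U_t\one\{U_t>b\}]$ and $\Pr(U_t>b)$. We derive three inequalities, in which $o(1)$ refers to $T\to\infty$.

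First, $\E\tilde a_t=\E z_t-\E z_{t+1}/\mu$, so the average of $\E\tilde a_t$ is at least $-b/T$. By \eqref{eq:scalar}, $A\le\mu\alpha+B+o(1)$.

Second, $U_t-b=\mu(z_t-b+\gamma_t)$ is conditionally Gaussian with nonpositive mean and standard deviation $\mu$. Its conditional mean given that it is positive is at most $\mu$. So $B\le(b+\mu)P$.

Third, let $\psi(z)=\Pr(\varsigma\gamma'\le z-b)$ for a standard Gaussian $\gamma'$. Since $1+\varsigma^2/\mu^2=\varsigma^2$, we have $\E[\psi(U_t)\mid z_t]=\psi(z_t)$. The function $\psi$ is convex on $(-\infty,b]$, with $\psi(b)=1/2$ and $\psi(0)\le1/4$. Hence
\[
\psi(z_{t+1})-\psi(U_t)\le\psi'(0)U_t^--\tfrac14\one\{U_t>b\}.
\]
Averaging gives $P\le4\psi'(0)A+o(1)$, where $\psi'(0)\le e^{-\ell^2/2}/\varsigma$.

Since $\varsigma\ge1$, the three inequalities combine to
\[
B\le\delta_n(\mu\alpha+B)+o(1),\qquad \delta_n=\frac{4(\ell+1+\tau)}{n\ln n}.
\]
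For large $n$ we have $\delta_n\le1/2$, and so $B\le2\delta_n\mu\alpha+o(1)$.

Now run $n$ independent copies of this system, and regard $\gamma_t,z_t,\tilde a_t$ as vectors in $\R^n$. Set $g_t=\sqrt n\,\Pi\gamma_t$ and $a_t=\sqrt n\,\Pi\tilde a_t$. The coordinate averages of the $\gamma_t$ are independent of the $g_t$ and serve as auxiliary randomness. Then $y_t=\sqrt n\,\Pi z_t$ is bounded, and
\[
\E\max_xa_t(x)=\sqrt n\,\bigl(\E\max_x\tilde a_t(x)-\E\tilde a_t(1)\bigr).
\]
By \eqref{eq:scalar}, the time average of this quantity is at most $\sqrt n(\alpha+nB/\mu)+o(1)$. Lem.~\ref{lem:transfer} gives the upper bound
\[
\sqrt n\,\alpha(1+2n\delta_n)=\kappa_n\,\frac{\ell}{\Gamma_n}(1+2n\delta_n).
\]
Both factors after $\kappa_n$ tend to $1$, and they depend only on $n$ and $\tau$. For the remaining small $n$, take $\varepsilon_n=1$.

\paragraph{Part 3: tightness of near-optimal policies.}
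Let $\kappa=\liminf_NR_N^\star/\sqrt N$, which is finite by Part 1, and let $N\to\infty$ along a sequence attaining it. For each $N$ choose a preserving policy and a horizon $T\ge N$ with $T^{-1}\sum_{t\le T}\E R_t\le R_N^\star+1$. Constants may now depend on $n$ and $\cC$.

For class features, $\Var_{x\sim p}(p(x))\le2D(p,w)$. This variance is at least $\min_xp(x)\,\|p-p^\star\|^2$, and it vanishes only at balanced distributions. There are finitely many of these, and only $p^\star$ lies in $\cC$. By compactness, for large $N$ and $t\ge1$,
\begin{equation}\label{eq:coercive}
\|p_t-p^\star\|^2+\|w_t-m^\star\|^2\le CD_t .
\end{equation}

From the actual process define
\[
\zeta_t=n\sqrt N(p_t-p^\star),\quad \omega_t=n\sqrt N\,\Pi w_t,\quad \hat g_t=n\sqrt N(\hat q_t-q_t),\quad a_t=n\sqrt N(\hat q_t-p_{t+1}).
\]
By \eqref{eq:pref} and \eqref{eq:linear}, equations \eqref{eq:gauss} and \eqref{eq:score} hold with $g_t$ replaced by $\hat g_t+\epsilon_t$, where
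\begin{equation}\label{eq:error}
\|\epsilon_t\|\le C(\|\zeta_t\|^2+\|\omega_t\|^2)/\sqrt N\le C\sqrt N\,D_t .
\end{equation}
For the first inequality we used that $H_{p,w}$ depends on $w$ only through $\Pi w$. The second is \eqref{eq:coercive}.

We have $\E\|\hat g_t\|\le C$ and $\|a_t\|\le CR_t/\sqrt N$. With Prop.~\ref{prop:energy}, the averages over $1\le t\le T$ of $\E\|\hat g_t\|$, $\E\|a_t\|$ and $\E\|\epsilon_t\|$ are therefore bounded uniformly in $N$. Now sum
\[
(\mu-1)\|y_t\|\le\|y_{t+1}\|-\|y_t\|+\mu\|\hat g_t+\epsilon_t-a_t\|
\]
over $t$, using $\|y_t\|\le C\sqrt N$. This bounds the average of $\E\|y_t\|$ by a constant $C_1$. The second equation in \eqref{eq:score} then bounds the averages of $\E\|\omega_t\|$ and $\E\|\zeta_t\|$.

\paragraph{Part 4: lower bound.}
Fix $k$, and let $t$ be uniform on $\{1,\dots,T-k\}$, independent of the process. By Part 3, $\zeta_{t+j}$ and $\omega_{t+j}$ are tight for each $j<k$. So $q_{t+j}\to p^\star$ and, by \eqref{eq:error}, $\epsilon_{t+j}\to0$ in probability. Along a subsequence,
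\[
\bigl(y_t,\ y_{t+k},\ (\hat g_{t+j},a_{t+j},R_{t+j}/\sqrt N)_{j<k}\bigr)\ \Longrightarrow\ \bigl(y,\ y',\ (g^j,a^j,\varrho^j)_{j<k}\bigr).
\]

The limit has three properties. First, Fatou's lemma gives $\E\varrho^j\le\kappa$ and $\E\|y\|,\E\|y'\|\le C_1$. Second, the conditional characteristic function of $\hat g_{t+j}$ given the past converges in probability to that of a standard Gaussian on $\cH$. So the $g^j$ are independent standard Gaussians, independent of $y$. Third, apply the lower bound in Lem.~\ref{lem:round} on the event $\min_xq_{t+j}(x)\ge1/(2n)$, whose probability tends to $1$. It gives $\max_xa^j(x)\le(1+\epsilon)\varrho^j$ for every $\epsilon\in(0,1)$, and hence $\max_xa^j(x)\le\varrho^j$.

Iterating \eqref{eq:score} and passing to the limit gives
\[
y+\sum_{j<k}\mu^{-j}g^j=\sum_{j<k}\mu^{-j}a^j+\mu^{-k}y' .
\]
Evaluate both sides at the coordinate $x^\ast$ that maximizes $\sum_{j<k}\mu^{-j}g^j$. This coordinate is uniform and independent of $y$, and $y$ has sum zero, so $\E\,y(x^\ast)=0$. Therefore
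\[
\sqrt n\,\Gamma_n\Bigl(\sum_{j<k}\mu^{-2j}\Bigr)^{1/2}\le\kappa\sum_{j<k}\mu^{-j}+C\mu^{-k},
\]
with $C$ independent of $k$. Letting $k\to\infty$ gives
\[
\kappa\ge\sqrt n\,\Gamma_n\,\frac{1-\mu^{-1}}{\sqrt{1-\mu^{-2}}}=\kappa_n .
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:diversity}}\label{app:diversity}

Let $A\subseteq\X$ be compact, and let $p$ maximize diversity among distributions on $A$. Then $m=\bphi(p)$ is the point of least norm in $\conv\varphi(A)$. So $\ip m{\varphi(x)}\ge\|m\|^2$ on $A$, with equality on average under $p$. Hence $p$ is balanced. Taking $A=\X$ shows that $\cC_\epsilon$ meets $\mathcal B$. It does not meet $\varphi(\X)$, so Thm.~\ref{thm:main} gives the order $\sqrt N$.

For $\epsilon>0$, draw $k=\lfloor1/\epsilon\rfloor+1$ independent samples from a distribution of diversity $\sigma^2$. Their empirical distribution has expected diversity $(1-1/k)\sigma^2>(1-\epsilon)\sigma^2$. So some set $A$ of at most $k$ instances carries a balanced distribution whose mean is interior to $\cC_\epsilon$. Reduce its support to one with affinely independent features, and apply Thm.~\ref{thm:width}.

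For tightness, take class features with $n=\lfloor\epsilon^{-1/2}\rfloor$, so that $\sigma^2=1-1/n$. Every balanced distribution other than the uniform one has diversity at most
\[
1-\frac1{n-1}=\Bigl(1-\frac1{(n-1)^2}\Bigr)\sigma^2<(1-\epsilon)\sigma^2 .
\]
Thm.~\ref{thm:classes} therefore applies, and gives the lower bound $\kappa_n\sim\sqrt{\tau_K\ln(1/\epsilon)/2}$. \qed

\end{document}
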